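# Bits and Learning Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient $\lambda$ of Singular Learning Theory describes how the volume of nearly optimal weights shrinks with the loss tolerance $\varepsilon$. Comparing this volume with that of a quantization cell suggests that storing the weights costs $\lambda\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits. This law was proposed on heuristic grounds, and a thin set of large volume need not contain a grid point. We decide the law for the factorization $AB^{\mathsf T}$ with $A,B\in\mathbb R^{d\times k}$, which describes a two-layer linear network and the query–key block of an attention head. The results hold for almost every teacher of rank $r$, on any bounded open set of weights containing a minimum-norm optimum. On a randomly translated grid the law is true, including its error term. On the usual fixed-point grid the exact coefficient is $\lambda+\frac12\lfloor (k-r)^2/4\rfloor$, so the law is true if and only if $k-r\le 1$.

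## 1 Introduction

Trained networks often tolerate heavy compression, and their parameter count says little about how many bits they need. Singular Learning Theory (SLT) offers a replacement for the parameter count (Watanabe, 2009). The local learning coefficient (LLC) is the volume exponent of the low-loss set, and Lau et al. (2025) interpret it informally as the number of extra bits needed to halve the loss.

Urdshals et al. (2025) turn this into a prediction about weight quantization. For a network with $p$ weights, they propose that reaching excess loss $\varepsilon$ requires

$$
b^*(\varepsilon)=\frac{\lambda}{p}\log_2\frac1\varepsilon+O\!\left(\frac{\log\log(1/\varepsilon)}{p}\right) \tag{1}
$$

bits per weight. They prove a corresponding theorem for a two-part code built on a net in the space of distributions. For a grid of weights, they argue informally by equating the volume of a cell with that of the low-loss set, and they report supporting experiments on language models. Whether any quantizer attains (1) at a singular optimum is left open. We answer this question for overparameterized matrix factorization.

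The main tool is the gauge symmetry $(A,B)\mapsto(A\xi,B\xi^{-\mathsf T})$, $\xi\in\mathrm{GL}_k(\mathbb R)$. Changes of basis are widely used to remove outliers before rounding (Ashkboos et al., 2024; Bento and Seabra, 2026). Sao et al. (2026) bound how far a gauge can reduce the leading expected error of dithered rounding. We instead choose the gauge after seeing the grid, and this changes the error exponent. He et al. (2024) recover the bits spent on rotational symmetries by bits-back coding, which changes the storage format. The closest precedent is the work of Gribonval, Mary and Riccietti (2023), who search over the scalar gauge to quantize rank-one matrices optimally in floating point.

**Setup.** The student is $AB^{\mathsf T}$ with $A,B\in\mathbb R^{d\times k}$. The teacher $C_\star$ has rank $r$, where $1\le r\le k\le d$. A quantizer may return any grid point in a fixed bounded open set of weights. Our lower bounds therefore cover rounding, quantization-aware training and exhaustive search alike. We consider the *standard* grid $2^{-b}\mathbb Z^p$ and the *dithered* grid, which is a uniformly random translate of it.

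**Our Results.** Rounding a fixed optimum guarantees only the coefficient $p/2=dk$ in front of $\log_2(1/\varepsilon)$. Theorems 1 and 2 give the optimal coefficients, each with an additive error of $O(\log\log(1/\varepsilon))$ bits:

$$
\begin{aligned}
\text{dithered grid:}&\quad \lambda=\tfrac12\left(d(k+r)-\lfloor (k+r)^2/4\rfloor\right),\\
\text{standard grid:}&\quad \lambda_{\mathbb Z}=\tfrac12\left(d(k+r)-kr\right)=\lambda+\tfrac12\lfloor (k-r)^2/4\rfloor .
\end{aligned} \tag{2}
$$

The first is the learning coefficient. The second can be larger because $\mathrm{GL}_k(\mathbb Z)$ preserves the standard grid, so many grid points represent the same function. A random translation removes this waste. The theorems apply whenever the set of weights contains an optimum whose factors both have rank at most $(k+r)/2$. Proposition 4 shows that some restriction of this kind is necessary.

### 1.1 Notation

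| Symbol | Meaning |
|---|---|
| $p=2dk$ | Number of weights |
| $b$, $Q=2^b$ | Bits per weight and inverse grid spacing |
| $\varepsilon$, $\eta$ | Tolerances for the loss and for the Frobenius error |
| $t,o$ | Integers with $k-r=2t+o$ and $o\in\{0,1\}$ |
| $\gamma$ | $\lfloor(k+r)^2/4\rfloor$ for the dithered grid, $kr$ for the standard grid |
| $\lambda_\bullet$ | $\frac12(d(k+r)-\gamma)$, which is $\lambda$ or $\lambda_{\mathbb Z}$ respectively |
| $\sigma_i(M)$ | The $i$-th largest singular value of $M$ |
| $\operatorname{vol}(M)$ | $\det(M^{\mathsf T}M)^{1/2}$ |
| $\lesssim$, $\asymp$ | Bounds up to constants independent of $Q$, $\eta$, $\varepsilon$ and the radius $R$ |

## 2 SLT context and lattice preliminaries

### 2.1 Loss and learning coefficient

Write $w=(A,B)$ and
$$K(w)=\|AB^{\mathsf T}-C_\star\|_F^2 .$$
An *optimum* is a zero of $K$. "Almost every teacher" refers to volume on the manifold of rank-$r$ matrices, which has dimension $r(2d-r)$. This measure has the same null sets as the law of $UV^{\mathsf T}$ for independent standard Gaussian $U,V\in\mathbb R^{d\times r}$.

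**Definition 1 (LLC).** The LLC $\lambda(w_\star)$ and multiplicity $m$ of an optimum $w_\star$ are determined by
$$\operatorname{Vol}\{w\in\mathcal W:K(w)\le\varepsilon\}\asymp\varepsilon^{\lambda(w_\star)}\log^{m-1}(1/\varepsilon),\qquad\varepsilon\to0,$$
where $\mathcal W$ is a sufficiently small ball around $w_\star$.

Aoyagi and Watanabe (2005) proved that the smallest LLC over all optima is the number $\lambda$ in (2), with multiplicity at most two. Hence, for every bounded $\mathcal W$ and all small $\varepsilon$,

$$
\operatorname{Vol}\{w\in\mathcal W:K(w)\le\varepsilon\}\lesssim\varepsilon^{\lambda}\log(1/\varepsilon). \tag{3}
$$

### 2.2 Grids and bit cost

Let $\mathcal G_b=\alpha+2^{-b}\mathbb Z^p$ for integers $b\ge1$. For the standard grid $\alpha=0$. For the dithered grid $\alpha$ is uniform on $[0,1)^p$. It is drawn once, independently of the teacher, and is part of the number format. In both cases the grids are nested.

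**Definition 2 (Bit cost).** For a bounded open set $\mathcal W\subset\mathbb R^p$, put
$$K_b=\min_{w\in\mathcal W\cap\mathcal G_b}K(w),\qquad \operatorname{Bits}(\varepsilon)=p\cdot\min\{b:K_b\le\varepsilon\},$$
with $\min\emptyset=\infty$.

A point of $\mathcal W\cap\mathcal G_b$ is stored in $pb+O(1)$ bits, so this is the storage cost up to an additive constant.

**Definition 3 (Admissibility).** An optimum is *admissible* if both factors have rank at most $(k+r)/2$. A set $\mathcal W$ is admissible if it is bounded and open and contains an admissible optimum.

Minimum-norm optima have both factors of rank $r$, so they are admissible. Both a small ball around such a point and a large cube of weights are admissible sets.

### 2.3 Facts about lattices

We use four standard facts.

- **(L1)** Suppose a ball of radius $R$ about $0$ contains $j$ independent points of a rank-$j$ lattice $L$. Then $\operatorname{covol}L\le R^j$, and the ball contains $\lesssim R^j/\operatorname{covol}L$ points of $L$. The first claim follows from Hadamard's inequality. The second holds because the Voronoi cells of these points in $\operatorname{span}L$ lie in the ball of radius $(1+j/2)R$.
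- **(L2)** The number of primitive rank-$j$ sublattices of $\mathbb Z^n$ with covolume at most $T$ is $O(T^n)$ (Schmidt, 1968). A sublattice is primitive if it is the intersection of $\mathbb Z^n$ with a subspace.
- **(L3)** The Haar measure $d\xi$ on $\mathrm{GL}_k(\mathbb R)$ has Lebesgue density $|\det\xi|^{-k}$. It is invariant under left and right translation, transposition and inversion. It induces an invariant measure $\nu$ on the space $\mathrm{GL}_k(\mathbb R)/\mathrm{GL}_k(\mathbb Z)$ of lattices. The lattices with $|\log\operatorname{covol}|\le T$ have measure $c_kT<\infty$ (Siegel, 1945).
- **(L4)** Full-rank lattices with covolume bounded above and shortest nonzero vector bounded below have basis matrices $H$ with $\|H\|$ and $\|H^{-1}\|$ uniformly bounded. This is Mahler's compactness theorem (Cassels, 1959).

## 3 Lower bounds from volume and from counting

For the dithered grid, the volume heuristic gives a rigorous lower bound.

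**Proposition 1 (Volume bound).** *Fix a teacher and a bounded open $\mathcal W$. On the dithered grid, almost surely $K_b^{\lambda}\ge b^{-3}2^{-pb}$ for all large $b$.*

*Proof.* The expected number of points of $\mathcal G_b$ in a measurable set is $2^{pb}$ times its volume. By (3), the event $K_b^\lambda\le b^{-3}2^{-pb}$ has probability $O(b^{-2})$. The Borel–Cantelli lemma finishes the proof. ∎

On the standard grid, $Q^2AB^{\mathsf T}$ is an integer matrix of rank at most $k$. We count these products instead of their factors. The following is an anisotropic upper bound of the kind studied by Katznelson (1994) for integer matrices of fixed rank.

**Lemma 1 (Integer matrices near rank $r$).** *Let $r\le j\le d$, $Q\ge1$ and $0<\eta\le1$. The number of $M\in\mathbb Z^{d\times d}$ of rank $j$ with $\sigma_1(M)\le Q^2$ and $\sigma_i(M)\le Q^2\eta$ for $i>r$ is*
$$\lesssim Q^{2dj}\,\eta^{(d-r)(j-r)}\log(2Q).$$

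*Proof.* Put $J=Q\operatorname{diag}(I_r,\sqrt\eta\,I_{j-r})$. For $A,B\in\mathbb R^{d\times j}$, let $\chi(A,B)$ be the indicator that every row of $AJ^{-1}$ and of $BJ^{-1}$ has norm at most $2$.

For each $M$ being counted, fix a factorization $M=A_MB_M^{\mathsf T}$ with $A_M,B_M\in\mathbb Z^{d\times j}$. To obtain one, take for $A_M$ a basis of the lattice generated by the columns of $M$. Let $M=U_0\Sigma V_0^{\mathsf T}$ be the thin singular value decomposition. There is $\xi_M\in\mathrm{GL}_j(\mathbb R)$ with
$$A_M\xi_M=U_0\Sigma^{1/2},\qquad B_M\xi_M^{-\mathsf T}=V_0\Sigma^{1/2}.$$
After right multiplication by $J^{-1}$, both matrices have rows of norm at most $1$.

Consider the matrices $\zeta$ for which $\zeta-I$ has entries of size at most $1/(2j)$ in its two diagonal blocks and at most $\sqrt\eta/(2j)$ in its two off-diagonal blocks. They form a set of Haar measure $\gtrsim\eta^{r(j-r)}$. Both $J\zeta J^{-1}$ and $J\zeta^{\mathsf T}J^{-1}$ are within $1/2$ of $I$ in operator norm. Hence $\chi(A_M\xi,B_M\xi^{-\mathsf T})=1$ for $\xi=\xi_M\zeta$, and
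$$\#\{M\}\,\eta^{r(j-r)}\lesssim\sum_M\int_{\mathrm{GL}_j(\mathbb R)}\chi(A_M\xi,B_M\xi^{-\mathsf T})\,d\xi .$$

Let $\mathcal F$ be a fundamental domain for the left action of $\mathrm{GL}_j(\mathbb Z)$. The integer pairs $(A_M\omega,B_M\omega^{-\mathsf T})$ are distinct as $M$ and $\omega\in\mathrm{GL}_j(\mathbb Z)$ vary. The right side is therefore at most

$$
\int_{\mathcal F}\ \sum_{\substack{A,B\in\mathbb Z^{d\times j}\\ \operatorname{rank}A=\operatorname{rank}B=j}}\chi(A\xi,B\xi^{-\mathsf T})\,d\xi . \tag{4}
$$

The rows of $A\xi J^{-1}$ lie in a lattice of covolume $|\det\xi|/\det J$. Those of $B\xi^{-\mathsf T}J^{-1}$ lie in a lattice of covolume $1/(|\det\xi|\det J)$. If the sum is nonzero, each lattice has $j$ independent points of norm at most $2$. By (L1), we then have $|\log|\det\xi||\le j\log(2Q)$, and the sum is
$$\lesssim\left(\frac{\det J}{|\det\xi|}\right)^d\left(|\det\xi|\det J\right)^d=Q^{2dj}\eta^{d(j-r)} .$$
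By (L3), the integral (4) is $\lesssim Q^{2dj}\eta^{d(j-r)}\log(2Q)$. Dividing by $\eta^{r(j-r)}$ proves the claim. ∎

**Proposition 2 (Counting bound).** *For almost every teacher and all large $b$, every point $w$ of the standard grid satisfies $K(w)^{\lambda_{\mathbb Z}}\ge b^{-3}2^{-pb}$.*

*Proof.* It suffices to treat teachers in a compact subset of the rank-$r$ manifold. Define $\eta$ by $Q^p\eta^{2\lambda_{\mathbb Z}}=b^{-3}$, so that $\eta$ decays exponentially in $b$.

Suppose a grid point has $K\le\eta^2$. Then $M=Q^2AB^{\mathsf T}$ is an integer matrix within $Q^2\eta$ of $Q^2C_\star$. For large $b$ its rank $j$ lies between $r$ and $k$. Also $\sigma_1(M)\lesssim Q^2$, and $\sigma_i(M)\le Q^2\eta$ for $i>r$.

Each such $M$ accounts for a set of teachers of measure $\lesssim\eta^{r(2d-r)}$. Apply Lemma 1 with a constant multiple of $Q$. The teachers that admit such a grid point have measure
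$$\lesssim b\sum_{j=r}^k\eta^{dr}\left(Q^{2d}\eta^{d-r}\right)^j\lesssim b\left(\eta^{dr}+Q^p\eta^{2\lambda_{\mathbb Z}}\right)=b\,\eta^{dr}+b^{-2}.$$
The second step bounds a geometric progression by its values at $j=0$ and $j=k$. The result is summable in $b$, so Borel–Cantelli applies. ∎

## 4 Gauge symmetry and grid points of small loss

One construction serves both grids. We place a thin box of low-loss weights around an optimum and move it by the gauge group until it meets the grid.

### 4.1 Normal form and low-loss boxes

Split the $k$ hidden coordinates into blocks of sizes $r,t,o,t$, some of which may be empty. Write $C_\star=UV^{\mathsf T}$ with $U,V\in\mathbb R^{d\times r}$. For $A',B'\in\mathbb R^{d\times t}$, set
$$X=[\,U\ \ A'\ \ 0\ \ 0\,],\qquad\widetilde X=[\,V\ \ 0\ \ 0\ \ B'\,].$$
Then $X\widetilde X^{\mathsf T}=C_\star$.

**Lemma 2 (Normal form).** *Every admissible optimum equals $(X\xi_0,\widetilde X\xi_0^{-\mathsf T})$ for some $A'$, $B'$ and $\xi_0\in\mathrm{GL}_k(\mathbb R)$.*

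*Proof.* Let $A$ and $B$ have ranks $r+a_1$ and $r+a_2$, where $a_1,a_2\le t$. Put $L_1=\ker A$ and $L_2=\operatorname{im}B^{\mathsf T}$. Since $AB^{\mathsf T}$ has rank $r$, the intersection $L_1\cap L_2$ has dimension $a_2$. Choose a basis of $\mathbb R^k$ in which

- the first $r$ vectors span a complement of $L_1\cap L_2$ in $L_2$,
- the last $a_2$ vectors span $L_1\cap L_2$,
- the last $k-r-a_1$ vectors span $L_1$.

Let $\xi_0^{-1}$ have this basis as its columns. Then $A\xi_0^{-1}=[U_1\ A'\ 0\ 0]$ and $B\xi_0^{\mathsf T}=[V_1\ 0\ 0\ B']$, with $U_1V_1^{\mathsf T}=UV^{\mathsf T}$. A change of the first $r$ basis vectors makes $(U_1,V_1)=(U,V)$. ∎

Fix *data* $(A',B',\Omega,c)$, where $c>0$ and $\Omega$ is an open ball with compact closure in $\mathrm{GL}_k(\mathbb R)$. Implied constants may now depend on these data. For $0<\eta\le1$, define
$$\Delta=\operatorname{diag}(\eta I_r,\ I_t,\ \sqrt\eta\,I_o,\ \eta I_t),\qquad\widetilde\Delta=\operatorname{diag}(\eta I_r,\ \eta I_t,\ \sqrt\eta\,I_o,\ I_t).$$
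A *candidate* is a pair

$$
A=(X+E\Delta)\,\xi,\qquad B=(\widetilde X+\widetilde E\widetilde\Delta)\,\xi^{-\mathsf T}, \tag{5}
$$

where $\xi\in\Omega$ and all rows of $E,\widetilde E\in\mathbb R^{d\times k}$ have norm at most $c$. We have $X\widetilde\Delta=\eta X$, $\widetilde X\Delta=\eta\widetilde X$ and $\|\Delta\widetilde\Delta\|\le\eta$. Every candidate therefore satisfies

$$
\|AB^{\mathsf T}-C_\star\|_F\lesssim(1+\|U\|_F+\|V\|_F)\,\eta . \tag{6}
$$

### 4.2 Well-conditioned gauges

Both $\Delta$ and $\widetilde\Delta$ have determinant $\eta^{(k+r)/2}$. Set
$$Y=Q^{-1}\eta^{-(k+r)/(2k)},\qquad g(\xi)=YQ\,\Delta\,\xi,\qquad\tilde g(\xi)=YQ\,\widetilde\Delta\,\xi^{-\mathsf T}.$$
The matrices $YQ\Delta$ and $YQ\widetilde\Delta$ have determinant one. They may be very ill-conditioned, but the lattices $g(\xi)\mathbb Z^k$ and $\tilde g(\xi)\mathbb Z^k$ usually have well-conditioned bases.

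**Lemma 3 (Well-conditioned gauges).** *There is a constant $C_0$, independent of $Q$ and $\eta$, with the following property. Put $\mathcal H=\{H:\|H\|,\|H^{-1}\|\le C_0\}$. There is a set $\Omega_0\subset\Omega$, with at least half the Haar measure of $\Omega$, on which both lattices have a basis in $\mathcal H$. Moreover, every nonnegative measurable function $\varphi$ of a lattice satisfies*

$$
\int_{\Omega_0}\varphi(g(\xi)\mathbb Z^k)\,d\xi\lesssim\int_{\mathcal H}\varphi(H\mathbb Z^k)\,dH, \tag{7}
$$

*where $dH$ is Lebesgue measure. The same holds for $\tilde g$.*

*Proof.* The set $\Omega^{-1}\Omega\cap\mathrm{GL}_k(\mathbb Z)$ is finite, so $\xi\mapsto\xi\mathbb Z^k$ has bounded multiplicity on $\Omega$. The image of Haar measure on $\Omega$ is thus at most a constant times $\nu$, and it is supported on a fixed compact range of covolumes. Multiplication by $YQ\Delta$ preserves both $\nu$ and covolume. The same bound therefore holds for $\xi\mapsto g(\xi)\mathbb Z^k$, uniformly in $Q$ and $\eta$. The argument also applies to $\tilde g$.

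By (L3), $\nu$ is finite on this range of covolumes. So the measure of the lattices in it with a nonzero vector shorter than $c_0$ tends to zero as $c_0\to0$. Take $c_0$ small, and let $\Omega_0$ be the set where neither lattice has such a vector. Fact (L4) gives $C_0$.

Finally, the image of Haar measure on $\mathcal H$ dominates $\nu$ on the lattices that have a basis in $\mathcal H$. Haar and Lebesgue measure are comparable on $\mathcal H$, which proves (7). ∎

When $A$ in (5) ranges over the grid, each row of $E$ ranges over a translate of the row lattice $Y\mathbb Z^kg^{-1}=Y\mathbb Z^kH^{-1}$. The same holds for $\widetilde E$. If $Y$ is a small constant, rounding in these bases produces a candidate on the grid for every teacher and every $\xi\in\Omega_0$. This already gives the coefficient $d(k+r)/2$. To save a further $\gamma/2$, we allow $Y$ to be large and search over $\xi$.

### 4.3 Second moment over the gauge orbit

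We use a second-moment argument for random lattices, in the tradition of Rogers (1955). Let $\xi,\xi'$ be independent, with normalized Haar distribution on $\Omega_0$. Write $g=g(\xi)$ and $g'=g(\xi')$, and let $\Pi=[\,I_r\ 0\,]\in\mathbb R^{r\times k}$.

For the standard grid, let $\mathcal I$ be the set of all nonzero pairs $(y,y')$ of column vectors in $\mathbb Z^k$. For the dithered grid, keep only the pairs with $y=y'$. Define
$$\rho(y,y')=\left\|\left(gy,\ g'y',\ \eta^{-1}\Pi(gy-g'y')\right)\right\|,\qquad N(R)=\#\{(y,y')\in\mathcal I:\rho(y,y')\le R\}.$$

**Lemma 4 (Moment bound).** *For either grid and every $R>0$,*
$$\mathbb E\,N(R)^{2d}\lesssim\log(2+R)\sum_{j=1}^{2k}\left(R^{2d}\eta^{\gamma/k}\right)^j .$$
*The same holds with $\tilde g$ in place of $g$.*

The proof is in Appendix A. It is where the two values of $\gamma$ arise.

**Proposition 3 (Existence of a grid point).** *Let $U,V$ be independent standard Gaussian matrices, independent of $\alpha$. For either grid, the probability that no candidate lies in $\mathcal G_b$ is $\lesssim\theta\log(2/\eta)$, where*
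$$\theta=Y^{2d}\eta^{\gamma/k}=\left(Q^p\eta^{2\lambda_\bullet}\right)^{-1/k}.$$

*Proof.* We may assume $\theta\le1$. Since $\gamma\le k^2$, this gives $Y\le\eta^{-1/2}$.

Fix a smooth $\psi\ge0$ on $\mathbb R^k$ with integral one, supported in the ball of radius $c$. Let $x_i$ be the $i$-th row of $X$, and let $\alpha_i$ be the part of $\alpha$ belonging to the $i$-th row of $A$. Define
$$f_i(\xi)=\frac{Y^k}{|\det\xi|}\sum_{a\in\alpha_i+Q^{-1}\mathbb Z^k}\psi\left((a\xi^{-1}-x_i)\Delta^{-1}\right).$$
Define $\tilde f_i(\xi)$ in the same way for the rows of $B$, using $\widetilde X$, $\widetilde\Delta$ and $\xi^{-\mathsf T}$. Put
$$\Phi=\mathbb E_\xi\prod_{i=1}^df_i(\xi)\tilde f_i(\xi).$$
If $\Phi>0$, some candidate is a grid point. We show that $\Phi$ is close to $1$ in mean square.

Poisson summation gives

$$
f_i(\xi)=\sum_{y\in\mathbb Z^k}\widehat\psi(gy/Y)\,\exp\left(2\pi\mathrm i\,Q(\alpha_i-x_i\xi)y\right). \tag{8}
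$$

The term $y=0$ equals $1$. If $u_i$ is the $i$-th row of $U$, then $Qx_i\xi y$ equals $u_i\Pi gy/(Y\eta)$ plus a term that does not involve $U$ or $\alpha$.

Multiply (8) by the conjugate of the same expansion at $\xi'$, and average over $u_i$ and $\alpha_i$. For the dithered grid, averaging over $\alpha_i$ removes all terms with $y\ne y'$. For either grid, and fixed $\xi,\xi'$, we obtain
$$\left|\mathbb E[f_i(\xi)f_i(\xi')]-1\right|\le\delta,$$
where
$$\delta=\sum_{(y,y')\in\mathcal I}\left|\widehat\psi(gy/Y)\,\widehat\psi(g'y'/Y)\right|\exp\left(-\frac{2\pi^2\|\Pi(gy-g'y')\|^2}{Y^2\eta^2}\right).$$
We also have $|\mathbb Ef_i(\xi)-1|\le\delta$. For the dithered grid the left side is zero. For the standard grid it is bounded by the terms of $\delta$ with $y'=0$. Let $\tilde\delta$ be the corresponding quantity for $\tilde f_i$.

Given $\xi$ and $\xi'$, the $2d$ rows involve independent random variables. Hence both $|\mathbb E\Phi-1|$ and $|\mathbb E\Phi^2-1|$ are at most $\mathbb E[(1+\delta)^d(1+\tilde\delta)^d-1]$. It follows that

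$$
\Pr(\Phi=0)\le\mathbb E(\Phi-1)^2\lesssim\sum_{q=1}^{2d}\left(\mathbb E\,\delta^q+\mathbb E\,\tilde\delta^q\right). \tag{9}
$$

Take $m=4dk+1$. By the rapid decay of $\widehat\psi$, each term of $\delta$ is $\lesssim(1+\rho/Y)^{-m}$. Thus $\delta\lesssim\sum_{\ell\ge0}2^{-\ell m}N(2^\ell Y)$. Since $N$ is integer-valued, $N^q\le N^{2d}$ for $1\le q\le2d$. Jensen's inequality and Lemma 4 now give
$$\mathbb E\,\delta^q\lesssim\sum_{\ell\ge0}2^{-\ell m}\,\mathbb E\,N(2^\ell Y)^{2d}\lesssim\theta\log(2/\eta)\sum_{\ell\ge0}(\ell+1)\,2^{-\ell m+4dk\ell}\lesssim\theta\log(2/\eta).$$
The same bound holds for $\tilde\delta$, and (9) completes the proof. ∎

### 4.4 Exact bit cost

**Theorem 1 (Dithered grid).** *Let $1\le r\le k\le d$. For almost every pair $(C_\star,\alpha)$ and every admissible $\mathcal W$,*
$$\operatorname{Bits}(\varepsilon)=\lambda\log_2\frac1\varepsilon+O\!\left(\log\log\frac1\varepsilon\right),\qquad\varepsilon\to0 .$$

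**Theorem 2 (Standard grid).** *Let $1\le r\le k\le d$. For almost every teacher and every admissible $\mathcal W$,*
$$\operatorname{Bits}(\varepsilon)=\left(\lambda+\frac12\left\lfloor\frac{(k-r)^2}{4}\right\rfloor\right)\log_2\frac1\varepsilon+O\!\left(\log\log\frac1\varepsilon\right),\qquad\varepsilon\to0 .$$

*Proof of Theorems 1 and 2.* Take $C_\star=UV^{\mathsf T}$ with Gaussian $U,V$. Define $\eta_b$ by $2^{pb}\eta_b^{2\lambda_\bullet}=b^{3k}$. For large $b$ we have $\eta_b\le1$, $\theta=b^{-3}$ and $\log(2/\eta_b)=O(b)$. By Proposition 3 and Borel–Cantelli, almost surely $\mathcal G_b$ contains a candidate at tolerance $\eta_b$ for all large $b$. This holds simultaneously for the countably many data in which $A'$, $B'$, $c$ and the centre and radius of $\Omega$ are rational.

Let $\mathcal W$ be admissible. Since $\|\Delta\|,\|\widetilde\Delta\|\le1$, Lemma 2 lets us choose rational data for which every candidate lies in $\mathcal W$, whatever the value of $\eta$. By (6), $K_b=O(\eta_b^2)$.

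Proposition 1, applied to balls of integer radius, gives the lower bound for the dithered grid. Proposition 2 gives it for the standard grid. For all large $b$ we therefore have

$$
b^{-3}\,2^{-pb}\ \le\ K_b^{\lambda_\bullet}\ \lesssim\ b^{3k}\,2^{-pb}. \tag{10}
$$

So $K_b$ is positive and nonincreasing, and $\lambda_\bullet\log_2(1/K_b)=pb+O(\log b)$. Apply this at the least $b$ with $K_b\le\varepsilon$ and at $b-1$. It gives $b\asymp\log(1/\varepsilon)$ and then $pb=\lambda_\bullet\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$. ∎

**Corollary 1 (Validity of the law).** *For almost every teacher, every admissible optimum has LLC equal to $\lambda$. Near such an optimum, (1) holds almost surely on the dithered grid. It holds on the standard grid if and only if $k-r\le1$.*

*Proof.* We have $\lambda(w_\star)\ge\lambda$ by (3). On a small ball around $w_\star$, the proof of Proposition 1 with Definition 1 in place of (3) shows that the dithered coefficient is at least $\lambda(w_\star)$. Theorem 1 then gives $\lambda(w_\star)\le\lambda$. Finally, $\lfloor(k-r)^2/4\rfloor$ vanishes exactly when $k-r\le1$. ∎

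By (10), the best Frobenius error with $b$ bits per weight is $2^{-\kappa b}$ up to powers of $b$, where $\kappa=dk/\lambda_\bullet$. This always exceeds the exponent $1$ of rounding. It equals $2d/(2d-k)$ when $r=k$, and it tends to $2k/(k+r)$ as $d\to\infty$.

The difference between the grids can be substantial. When $k=d$, the standard coefficient is $d^2/2$ for every teacher rank. The dithered coefficient is about $3d^2/8$ when $r\ll d$.

**Corollary 2 (Attention heads).** *Replace $K$ by a loss $\widetilde K(AB^{\mathsf T})$ satisfying $\widetilde K(C)\asymp\|C-C_\star\|_F^2$ near $C_\star$. Then Theorems 1 and 2 hold on all sufficiently small open neighbourhoods of an admissible optimum.*

*Proof.* On such a neighbourhood the two losses are within constant factors of each other. So (10) holds up to constants. ∎

Varadarajan et al. (2026, Lemma 2) prove this comparison for the Kullback–Leibler loss of a softmax attention head with frozen features and $(A,B)=(W_Q,W_K)$. They assume a regular analytic loss whose Fisher information in $C$ is positive definite at $C_\star$. Under their assumptions, (2) also gives the exact bit cost of the query–key block.

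### 4.5 Optima of unequal rank

The rank condition in Definition 3 cannot simply be dropped, even with dither.

**Proposition 4 (Failure when one factor has full rank).** *Suppose $d(k-r)>kr$, and let $w_\star$ be an optimum with $\operatorname{rank}A=k$. On a small ball around $w_\star$, the dithered grid almost surely has*
$$\operatorname{Bits}(\varepsilon)\ge k(d-r)\log_2\frac1\varepsilon-O\!\left(\log\log\frac1\varepsilon\right),\qquad\text{while}\qquad\lambda(w_\star)<k(d-r).$$

*Proof.* Near $w_\star$ the pseudoinverse $A^+$ is bounded. So $K\le\eta^2$ forces $B^{\mathsf T}=A^+C_\star+O(\eta)$. Thus $B$ is within $O(\eta)$ of the matrices whose columns lie in the row space of $C_\star$. These form a linear subspace of codimension $k(d-r)$. The probability that the grid contains such a $B$ in a bounded region is $\lesssim Q^{dk}\eta^{k(d-r)}$. Borel–Cantelli gives $2^{pb}K_b^{k(d-r)}\ge b^{-4}$ for all large $b$, which proves the first claim.

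The optima near $w_\star$ are described by $\operatorname{im}A\supset\operatorname{im}C_\star$ and $B^{\mathsf T}=A^+C_\star$. They form a manifold of codimension $r(d-k)+dk$. On its $\eta$-neighbourhood $K\lesssim\eta^2$, so $\lambda(w_\star)\le\frac12(r(d-k)+dk)$. This is less than $k(d-r)$ when $d(k-r)>kr$. ∎

## 5 Limitations and Future Work

The results are asymptotic in the precision, with the dimensions fixed. They do not address the correlations measured by Urdshals et al. (2025) at a fixed tolerance, and they leave the two-part coding theorem of that paper unaffected. The optimal coefficients are reached by a search over gauges, and we do not know whether this search can be done in time polynomial in $b$. We have not determined the exact cost near inadmissible optima, for unequal input and output dimensions, or for formats with adjustable scales. Deeper and nonlinear networks also remain open.

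## Appendix A Proof details for the moment bound

This appendix proves Lemma 4. Throughout, $F_j$ is a uniformly random $n\times j$ matrix with orthonormal columns.

### A.1 An averaging identity

For every invertible $n\times n$ matrix $M$ and $1\le j\le n$,

$$
\mathbb E\operatorname{vol}(MF_j)^{-n}=|\det M|^{-j}. \tag{11}
$$

This is the normalization of the matrix angular central Gaussian law (Chikuse, 1990). To verify it, use the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2):
$$\int_{\mathbb R^{n\times j}}e^{-\|MP\|_F^2}\,dP=c_{n,j}\,\mathbb E\int_{\mathbb R^{j\times j}}e^{-\|MF_jT\|_F^2}\,|\det T|^{n-j}\,dT .$$
The left side is a constant times $|\det M|^{-j}$. On the right, substitute $T\mapsto(F_j^{\mathsf T}M^{\mathsf T}MF_j)^{-1/2}T$. The inner integral becomes a constant times $\operatorname{vol}(MF_j)^{-n}$. Taking $M=I$ identifies the constants.

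### A.2 Reduction to primitive sublattices

We bound a lattice-point count by covolumes of sublattices, as in Eskin, Margulis and Mozes (1998).

**Lemma 5 (Randomly rotated lattices).** *Let $n\le2d$, and let $S$ be a matrix with $n$ columns such that $\|Sx\|\ge c_1\|x\|$ for all $x$, where $c_1>0$. For Haar-distributed $O\in\mathrm O(n)$, let $N_S(R)$ count the nonzero $y\in\mathbb Z^n$ with $\|SOy\|\le R$. Then*
$$\mathbb E\,N_S(R)^{2d}\lesssim\log(2+R)\sum_{j=1}^nR^{2dj}\,\mathbb E\operatorname{vol}(SF_j)^{-2d},$$
*with a constant depending only on $n$, $d$ and $c_1$.*

*Proof.* Suppose the count is positive. Let $L$ be the intersection of $\mathbb Z^n$ with the span of the counted points, and let $j$ be its rank. Let $F_L$ be an orthonormal basis of that span. By (L1),
$$1\le\operatorname{covol}L\le(R/c_1)^j,\qquad N_S(R)\lesssim\frac{R^j}{\operatorname{covol}(L)\,\operatorname{vol}(SOF_L)} .$$
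Raise the second bound to the power $2d$, and sum it over all $j$ and all primitive $L$ satisfying the first. For each fixed $L$, the frame $OF_L$ has the law of $F_j$. Since $2d\ge n$, fact (L2) shows that each dyadic range of covolumes contributes $O(1)$ to $\sum_L\operatorname{covol}(L)^{-2d}$. There are $O(\log(2+R))$ such ranges. ∎

In each of the next two subsections we compare $N(R)$ with $N_S(CR)$, for a suitable $S$ and a constant $C$. We then prove

$$
\mathbb E\operatorname{vol}(SF_j)^{-2d}\lesssim\eta^{j\gamma/k},\qquad1\le j\le n. \tag{12}
$$

Together with Lemma 5, this gives Lemma 4.

### A.3 The standard grid

Here $n=2k$ and $\gamma=kr$. The count $N(R)$ depends only on the two lattices $g\mathbb Z^k$ and $g'\mathbb Z^k$. By (7), at the cost of a constant factor in the expectation, we may replace $g,g'$ by independent uniform $H,H'\in\mathcal H$. With $\Xi=[\,\Pi H,\ -\Pi H'\,]\in\mathbb R^{r\times2k}$, we then have
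$$N(R)\le\#\{y\in\mathbb Z^{2k}\setminus\{0\}:\ \|y\|\le C_0R,\ \ \|\Xi y\|\le\eta R\}.$$

The matrix $\Xi$ has a bounded density, and its singular values lie in $[C_0^{-1},2C_0]$. Its law is therefore at most a constant times the uniform law on all matrices with singular values in that interval. Under this law the row space is a uniformly random $r$-dimensional subspace of $\mathbb R^{2k}$. Also, $\|\Xi y\|$ is comparable to the length of the projection of $y$ onto that subspace. Hence
$$\mathbb E\,N(R)^{2d}\lesssim\mathbb E\,N_S(CR)^{2d},\qquad S=\operatorname{diag}(\eta^{-1}I_r,\ I_{2k-r}).$$
Since $\operatorname{vol}(SF_j)\ge1$ and $2d\ge n$, identity (11) gives
$$\mathbb E\operatorname{vol}(SF_j)^{-2d}\le\mathbb E\operatorname{vol}(SF_j)^{-n}=\eta^{rj}.$$
This is (12).

### A.4 The dithered grid

Here $n=k$. Put $\Gamma=\xi'\xi^{-1}-I$, which lies in a fixed bounded set. For $z=gy$ and $z'=g'y$ we have
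$$z'-z=\Delta\Gamma\Delta^{-1}z .$$
So $N(R)$ depends only on $\Gamma$ and the lattice $g\mathbb Z^k$.

Let $\Delta^0$ be $\Delta$ with its first block $\eta I_r$ replaced by $I_r$. The definition of $\rho$ gives
$$\|z\|+\|\Delta^0\Gamma\Delta^{-1}z\|\lesssim\rho(y,y).$$
For $1\le a,l\le k$, define
$$\tau_{al}=\max\{1,\ \Delta^0_{aa}/\Delta_{ll}\},\qquad Z_{al}=\tau_{al}\Gamma_{al}.$$
Each entry of $Z-\Delta^0\Gamma\Delta^{-1}$ is at most the corresponding entry of $\Gamma$ in absolute value. Hence $\|z\|+\|Zz\|\lesssim\rho(y,y)$, and

$$
N(R)\le\#\{z\in g\mathbb Z^k\setminus\{0\}:\ \|(z,Zz)\|\le CR\}. \tag{13}
$$

We next compute the product of the $\tau_{al}$. Put $h=r+t$, so that $k+r=2h+o$ and $\gamma=h(h+o)$. Each of the first $h$ rows of $\tau$ has product $\eta^{-(h+o/2)}$. The next row, if $o=1$, has product $\eta^{-h/2}$. The last $t$ rows have product $1$. Therefore

$$
\prod_{a,l}\tau_{al}=\eta^{-h(h+o)}=\eta^{-\gamma}. \tag{14}
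$$

Conditionally on $\xi$, the matrix $\Gamma$ has a uniformly bounded density on a fixed bounded set. Its conditional law is thus at most a constant times the standard Gaussian law. Combine this with (7). In the expectation of the $2d$-th power of the right side of (13), we may take $\Gamma$ standard Gaussian and replace $g$ by an independent uniform $H\in\mathcal H$, losing only a constant factor. The law of $H$ is invariant under $H\mapsto HO$. So
$$\mathbb E\,N(R)^{2d}\lesssim\mathbb E\,N_S(CR)^{2d},\qquad S=\begin{bmatrix}H\\ ZH\end{bmatrix},$$
and Lemma 5 applies conditionally on $H$ and $\Gamma$, with $c_1=1/C_0$.

It remains to prove (12). Fix $H$ and $F_j$, and put $T=ZHF_j\in\mathbb R^{k\times j}$. Then
$$\operatorname{vol}(SF_j)^2\gtrsim\det(I_j+T^{\mathsf T}T).$$
Let $D_a=\operatorname{diag}(\tau_{a1},\dots,\tau_{ak})$. The rows of $T$ are independent Gaussian vectors, and row $a$ has density at most $\operatorname{vol}(D_aHF_j)^{-1}$. Consequently

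$$
\mathbb E_\Gamma\operatorname{vol}(SF_j)^{-2d}\lesssim\prod_{a=1}^k\operatorname{vol}(D_aHF_j)^{-1}\int_{\mathbb R^{k\times j}}\det(I_j+T^{\mathsf T}T)^{-d}\,dT . \tag{15}
$$

The integral is finite. Indeed, for positive definite $\Sigma$ and a row vector $x$,
$$\int_{\mathbb R^j}\det(\Sigma+x^{\mathsf T}x)^{-q}\,dx=(\det\Sigma)^{-(q-1/2)}\int_{\mathbb R^j}(1+\|x\|^2)^{-q}\,dx,$$
which converges when $2q>j$. Integrating the $k$ rows of $T$ in turn uses $q=d,\ d-\frac12,\ \dots,\ d-\frac{k-1}2$. All these values are allowed, because $2d-k+1>k\ge j$.

Finally, average (15) over $F_j$. Hölder's inequality, identity (11) with $n=k$, and (14) give
$$\mathbb E\prod_{a=1}^k\operatorname{vol}(D_aHF_j)^{-1}\le\prod_{a=1}^k\left(\mathbb E\operatorname{vol}(D_aHF_j)^{-k}\right)^{1/k}=\prod_{a=1}^k|\det(D_aH)|^{-j/k}\lesssim\eta^{j\gamma/k}.$$
The bound is uniform in $H\in\mathcal H$, which proves (12).

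### A.5 The second factor

The map $\xi\mapsto\xi^{-\mathsf T}$ preserves Haar measure and takes $\Omega$ to another relatively compact set. Exchanging the two coordinate blocks of size $t$ turns $\widetilde\Delta$ into $\Delta$ and leaves $\Pi$ unchanged. Lemma 3 supplies (7) for $\tilde g$. The arguments of A.3 and A.4 therefore apply to $\tilde g$ as well. This completes the proof of Lemma 4. ∎
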